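\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Grad}{Grad}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\Dive}{Div}

\begin{document}
\title{On a Converse to the Solution Theory for a Class of Boundary Control Problems.}
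\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} We study the linear control systems with memory
introduced by Picard, Trostorff and Waurick, whose well-posedness theorem rests
on a positivity condition for the material law. We show that a material law
yields a well-posed system for every spatial operator of their class, with
bounds independent of that operator, if and only if the observation can be
eliminated and the remaining law becomes strictly positive, in a weighted
sense, after rescaling by a scalar analytic multiplier. For spatially local
laws no uniformity has to be assumed. For two classes of homogeneous media, one
of them visco-elastic with scalar memory, the criterion is necessary already
for the usual boundary control problem on one fixed unbounded domain.
\end{abstract}

{\footnotesize\noindent\textbf{Keywords and phrases:} linear control systems,
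well-posedness, evolutionary equations, memory, analytic multipliers

\noindent\textbf{Mathematics subject classification 2020:} 93C05, 93C20, 93C25,
47A56, 74D05\par}

\tableofcontents

\section{Introduction}

A linear control system relates a state $x$, a control $u$ and an observation
$y$, in the simplest case by
\[
\dot x=Ax+Bu,\qquad y=Cx+Du .
\]
If control and observation take place on the boundary of a domain, then $B$ and
$C$ are unbounded, and the semigroup approach asks for their admissibility (see
e.g.\ \cite{Salamon}). Picard, Trostorff and Waurick \cite{PTW} avoid this
question, and include memory effects, by treating state and observation
together as the unknown of an evolutionary equation
\begin{equation}\label{eq:system}
\left(\partial_0M(\partial_0^{-1})+
\begin{pmatrix}0&F^*&0\\-F&0&0\\0&0&0\end{pmatrix}\right)
\begin{pmatrix}x\\ \xi\\ y\end{pmatrix}=f+Bu .
\end{equation}
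Here $\partial_0$ is the time derivative, $M$ is the material law, and the
closed operator $F$ contains the spatial derivatives and the boundary traces.
Their main result \cite[Theorem 3.2]{PTW} gives well-posedness and causality
for every $F$, provided that the state block and the observation block of
$z^{-1}M(z)$ have strictly positive real part and that their coupling is small.
This is an instance of the condition $\Re z^{-1}M(z)\geq c>0$ of Picard's
theorem \cite{Picard}, \cite[Theorem 6.2.1]{STW}. Positivity of this kind also
underlies the later work on operator-valued kernels \cite{Tro15}, fractional
laws \cite{PTWfrac} and boundary dynamics \cite{PSTW,Aigner}. For one given
operator, well-posedness can be expressed by a bound for the inverse of the
Laplace-transformed equation (cf.\ \cite[Section 1.2]{Tro17}), but this is not
a condition on the material.

In this article we replace the hypothesis of \cite[Theorem 3.2]{PTW} by a
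weaker one and prove a converse. Let $S(s)$ be the $2\times2$ block operator
which remains of $sM(1/s)$ once $y$ has been eliminated. The criterion is that
this elimination is possible and that, on some right half-plane,
\begin{equation}\label{eq:criterion}
\Re\begin{pmatrix}\phi S_{00}&S_{01}\\ S_{10}&\phi^{-1}S_{11}\end{pmatrix}
\geq c\begin{pmatrix}|\phi|&0\\0&|\phi|^{-1}\end{pmatrix}
\end{equation}
for some $c>0$ and some scalar analytic function $\phi$ without zeros. The
result of \cite{PTW} is contained in the case $\phi=1$. Our main theorem,
Theorem \ref{thm:main}, states that the criterion is equivalent to
well-posedness for all $F$ with bounds independent of $F$. For spatially local
laws it is equivalent to well-posedness for each $F$ separately. In both cases
causality follows and need not be assumed, and the best constant $c$ is the
reciprocal of the worst norm of the solution operator on the state space.

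The proof passes through a result of independent interest, Theorem
\ref{thm:five}. Suppose that $y$ can be eliminated and that, on some
half-plane, no $F$ of rank at most two admits an exponential solution. Then
every system \eqref{eq:system} which is boundedly solvable at a single
frequency of that half-plane is causally solvable with a loss of at most five
time derivatives. The number five is optimal.

Multipliers are a classical means of obtaining \emph{sufficient} conditions,
both in feedback theory \cite{ZF} and for parabolic equations \cite{Kaplan}.
Converse statements are known in robust control, see \cite{KvdS,Ringh}. Closest
to our work are \cite[Theorem 12]{Ringh}, where regularity of a feedback loop
of two matrices under all congruences is characterized by a scalar rotation,
and \cite{ADKKM}, where a phase condition is used to construct a common
multiplier for a family of scalar rational functions. Our computations at a
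fixed frequency are a quantitative version of the former for coupled operator
blocks. The main additional steps are the construction of an analytic
multiplier without loss in the constant, the automatic growth bound, and the
reduction to a single spatial operator.

Section \ref{sec:pre} collects what we need about evolutionary equations and
functions with non-negative real part. Section \ref{sec:abstract} contains the
abstract results. In Section \ref{sec:boundary} we construct one smooth
unbounded domain on which the criterion is necessary for boundary control of a
scalar field in any homogeneous reciprocal medium. In the last section we
obtain the same for visco-elastic bodies with scalar memory laws.

\section{Preliminaries}\label{sec:pre}

All Hilbert spaces are complex, and inner products are linear in the second
argument. By ``invertible'' we mean boundedly invertible, and
$\CC_\mu\coloneqq\{s\in\CC\,|\,\Re s>\mu\}$. For the following notions we refer
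to \cite{Picard,PTW,STW}.

\begin{defn}
For $\nu>0$ let $H_{\nu,0}(\R;H)$ be the $H$-valued $L_2$-space for the measure
$e^{-2\nu t}\,\mathrm dt$. The unitary Fourier--Laplace transform onto
$L_2(\R;H)$ turns $\partial_0$ into multiplication by $\nu+\ii t$. For an
operator-valued function $R$ we denote by $R(\partial_0)$ the operator which
corresponds to multiplication by $R(\nu+\ii t)$. The space $H_{\nu,k}(\R;H)$ is
the domain of $\partial_0^k$. A linear operator is \emph{causal} if, for every
$t_0$, it preserves the property of vanishing on $(-\infty,t_0]$.

A \emph{material law} is a bounded analytic map $M\colon B_\CC(r,r)\to L(H)$.
We put $\mu_0\coloneqq1/(2r)$ and call $T(s)\coloneqq sM(1/s)$,
$s\in\CC_{\mu_0}$, its \emph{symbol}. Thus symbols are the analytic functions
with $\|T(s)\|\leq C|s|$, and $\partial_0M(\partial_0^{-1})=T(\partial_0)$.
\end{defn}

The next two lemmas are standard. We include the short proofs.

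\begin{lem}\label{lem:laplace}
Let $T$ be a symbol, $A$ skew-selfadjoint in $H$, and $\nu>\mu\geq\mu_0$.
\begin{enumerate}[(a)]
\item Let $R(s)\coloneqq(T(s)+A)^{-1}\in L(H)$ exist and be uniformly bounded
on $\CC_\mu$. Then $T(\partial_0)+A$ has a densely defined bounded inverse in
$H_{\nu,0}(\R;H)$. Its continuous extension is $R(\partial_0)$, which is causal
and has norm $\sup_{\Re s=\nu}\|R(s)\|$.
\item Let $T(\partial_0)+A$ have a densely defined inverse of norm at most
$1/c$ in $H_{\nu,0}(\R;H)$. Then $|(T(s)+A)w|\geq c|w|$ for $\Re s=\nu$ and
$w\in\dom A$. If $A=0$, then $T(s)$ is invertible for $\Re s=\nu$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The function $R$ is analytic, so $R(\partial_0)$ is causal by the
Paley--Wiener theorem. It has the stated norm and is a left inverse. For
$f\in\dom\partial_0$ we have $R(\partial_0)f\in\dom\partial_0$, and $AR=1-TR$
shows that $R(\partial_0)f$ lies in the domain of $T(\partial_0)+A$ and is
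mapped to $f$.

(b) For the estimate use functions with transform $\varphi(t)w$, where
$\varphi\in C_c(\R)$ concentrates at a point. If $A=0$, then
$1-T(T^*T)^{-1}T^*$, the projector onto $\ker T^*$, is therefore continuous on
the line $\Re s=\nu$. Applied to any $\varphi(t)w$ it gives a function
orthogonal to the transform of the dense range of $T(\partial_0)$. Hence it
vanishes.
\end{proof}

\begin{lem}\label{lem:positive}
Let $\mu>0$ and let $Z\colon\CC_\mu\to L(H)$ be analytic with $\Re Z\geq0$.
\begin{enumerate}[(a)]
\item For $\nu>\mu$ there is $C$ with $\|Z(s)\|\leq C|s|^2$ for $\Re s\geq\nu$.
\item If $A$ is skew-selfadjoint and $Z(s)+A$ is invertible for one
$s\in\CC_\mu$, then it is invertible for all $s\in\CC_\mu$.
\end{enumerate}
\end{lem}
\begin{proof}
For a scalar function $p$ with $\Re p\geq0$ the Schwarz--Pick lemma gives
\[
|p(s')-p(s)|\leq\kappa\Re p(s),\qquad
\kappa\coloneqq\frac{|s'+\bar s-2\mu|^2}{(\Re s-\mu)(\Re s'-\mu)} .
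\]
Put $h(v)\coloneqq\Re\langle v|Z(s)v\rangle$. Polarization and scaling yield
\[
|\langle v'|(Z(s')-Z(s))v\rangle|\leq2\kappa\,h(v')^{1/2}h(v)^{1/2}.
\]
Fixing $s$ we obtain (a). For (b) let $Z(s')+A$ be invertible. If
$(Z(s)+A)v_n\to0$ for unit vectors $v_n$, then $h(v_n)\to0$. Hence
$(Z(s')-Z(s))v_n\to0$ and $(Z(s')+A)v_n\to0$, which is impossible. So $Z(s)+A$
is bounded below. The same argument applies to its adjoint $Z(s)^*-A$.
\end{proof}

We shall also use that scalar analytic functions with non-negative real part,
bounded at one point, form a normal family.

\section{Abstract linear Control Systems}\label{sec:abstract}

In this section we prove the characterization of well-posed control systems.
Let $H_0\neq\{0\}$, $H_1\neq\{0\}$, $Y$ and $U$ be Hilbert spaces,
$X\coloneqq H_0\oplus H_1$ and $H\coloneqq X\oplus Y$. The projections onto the
components are $\pi_0,\pi_1,\pi_X,\pi_Y$. The letter $F$ always denotes a
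densely defined closed linear operator from $H_0$ to $H_1$, and
\[
A_F\coloneqq\begin{pmatrix}0&F^*\\-F&0\end{pmatrix}
\]
is the associated skew-selfadjoint operator in $X$. We use the same notation
for its extension by zero to $H$.

\begin{defn}[{\cite[Definition 3.1]{PTW}}]\label{def:system}
Let $K$ be a material law on $X$, $P\in L(Y;X)$, $Q\in L(X;Y)$ and
$M_{1,22}\in L(Y)$. Let $M$ be the material law with symbol
\begin{equation}\label{eq:symbol}
T(s)=\begin{pmatrix}sK(1/s)&P\\Q&M_{1,22}\end{pmatrix},
\end{equation}
and let $B$ be a bounded operator from $H_{\nu,0}(\R;U)$ to $H_{\nu,0}(\R;H)$.
Then \eqref{eq:system} is the \emph{abstract linear control system}
$\mathcal C_{M,F,B}$. It is \emph{well-posed} if, for all sufficiently large
$\nu$, the operator $T(\partial_0)+A_F$ has a densely defined bounded inverse
in $H_{\nu,0}(\R;H)$. The continuous extension $\mathcal S_{F,\nu}$ of this
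inverse is the \emph{solution operator}.
\end{defn}

Note that $B$ has no influence on well-posedness. If $M_{1,22}$ is invertible,
we define the \emph{reduced symbol}
\[
S(s)\coloneqq sK(1/s)-PM_{1,22}^{-1}Q .
\]
Then $T(s)+A_F$ is injective, or invertible, if and only if $S(s)+A_F$ is, and
\begin{equation}\label{eq:schur}
(T+A_F)^{-1}=\begin{pmatrix}1&0\\-M_{1,22}^{-1}Q&1\end{pmatrix}
\begin{pmatrix}(S+A_F)^{-1}&0\\0&M_{1,22}^{-1}\end{pmatrix}
\begin{pmatrix}1&-PM_{1,22}^{-1}\\0&1\end{pmatrix}.
\end{equation}
For $S\in L(X)$ and $\phi\in\CC\setminus\{0\}$ we write
\[
S^\phi\coloneqq\begin{pmatrix}\phi S_{00}&S_{01}\\S_{10}&\phi^{-1}S_{11}\end{pmatrix}.
\]
This rescaling leaves the spatial operator unchanged:
\begin{equation}\label{eq:rescale}
S^\phi+A_F=\diag(\phi,1)\,(S+A_F)\,\diag(1,\phi^{-1}).
\end{equation}

\begin{defn}
Let $S\colon\CC_\mu\to L(X)$ be analytic and $c\geq0$. A \emph{multiplier for
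$S$ on $\CC_\mu$ with constant $c$} is an analytic function
$\phi\colon\CC_\mu\to\CC\setminus\{0\}$ which satisfies \eqref{eq:criterion} at
every point of $\CC_\mu$.
\end{defn}

We begin with a fixed frequency. For $T\in L(H)$ and $w=(v,y)$ with
$v=(x,\xi)$ let
\[
q_T(w)\coloneqq\langle x|\pi_0Tw\rangle+\langle\pi_1Tw|\xi\rangle,\qquad
d_T(w)\coloneqq\left(\frac{|q_T(w)|^2}{|v|^2}+|\pi_YTw|^2\right)^{1/2}\quad(v\neq0),
\]
and $d(T)\coloneqq\inf_{v\neq0}d_T(w)/|w|$. By continuity the infimum may be
restricted to $x\neq0$, $\xi\neq0$. For $S\in L(X)$ we use this notation with
$Y=\{0\}$. Then $q_S$ is the quadratic form of the operator
\[
\begin{pmatrix}S_{00}&S_{01}+S_{10}^*\\0&S_{11}^*\end{pmatrix}.
\]
The closure $W(S)$ of its numerical range is convex by the Toeplitz--Hausdorff
theorem, and $d(S)=\dist(0,W(S))$.

\begin{lem}\label{lem:static}
Let $T\in L(H)$ and $w=(x,\xi,y)$ with $v=(x,\xi)\neq0$.
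\begin{enumerate}[(a)]
\item If $w\in\dom A_F$, then $|(T+A_F)w|\geq d_T(w)$.
\item If $x\neq0$ and $\xi\neq0$, then equality holds for some bounded $F$ of
rank at most two.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $(T+A_F)w=(f_0,f_1,\pi_YTw)$. The terms containing $F$ cancel in
$\langle x|f_0\rangle+\langle f_1|\xi\rangle$, so this sum equals $q_T(w)$. Now
apply the Cauchy--Schwarz inequality.

(b) Put $\lambda\coloneqq q_T(w)/|v|^2$, $g_0\coloneqq\lambda x-\pi_0Tw$ and
$g_1\coloneqq\pi_1Tw-\bar\lambda\xi$. Then
$\langle x|g_0\rangle=\langle g_1|\xi\rangle$. We use the two-sided
interpolation formula known from backward error analysis \cite{KPJ},
\begin{equation}\label{eq:ranktwo}
Fh\coloneqq\frac{\langle x|h\rangle}{|x|^2}\,g_1
+\frac{\langle g_0|h\rangle}{|\xi|^2}\,\xi
-\frac{\langle g_0|x\rangle\langle x|h\rangle}{|x|^2|\xi|^2}\,\xi .
\end{equation}
It gives $Fx=g_1$ and $F^*\xi=g_0$. Hence
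$(T+A_F)w=(\lambda x,\bar\lambda\xi,\pi_YTw)$, which has norm $d_T(w)$.
\end{proof}

\begin{lem}\label{lem:schur}
Let $T=\left(\begin{smallmatrix}T_X&P\\Q&T_Y\end{smallmatrix}\right)\in L(H)$
be invertible with $d(T)>0$. Then $T_Y$ is invertible and
$d(T_X-PT_Y^{-1}Q)\geq d(T)$.
\end{lem}
\begin{proof}
For bounded $F$ all operators $T+A_{tF}$, $t\in[0,1]$, are bounded below by
$d(T)$, by Lemma \ref{lem:static}(a) and continuity. Since $T$ is invertible,
so is $T+A_F$, by the method of continuity. Thus $T^*+A_{-F}$ is bounded below
by $d(T)$ too, and Lemma \ref{lem:static}(b) gives $d(T^*)\geq d(T)$.

Let $y\in Y$. The real-linear map
$(x,\xi)\mapsto\langle x|\pi_0Py\rangle+\langle\pi_1Py|\xi\rangle$ from $X$ to
$\CC$ annihilates some unit vector $v$, because $X$ has real dimension at least
four. Then $q_T(\eps v,y)=O(\eps^2)$, so $d_T(\eps v,y)\to|T_Yy|$ as
$\eps\to0+$. Hence $|T_Yy|\geq d(T)|y|$. The same holds for $T_Y^*$, so $T_Y$
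is invertible. Finally, with $S\coloneqq T_X-PT_Y^{-1}Q$ and
$w\coloneqq(v,-T_Y^{-1}Qv)$ for arbitrary $v\neq0$, we have $Tw=(Sv,0)$ and
$d_S(v)=d_T(w)\geq d(T)|v|$.
\end{proof}

\begin{lem}\label{lem:phase}
Let $S\in L(X)$.
\begin{enumerate}[(a)]
\item For $c\geq0$ and $\phi=|\phi|e^{\ii\theta}\neq0$, inequality
\eqref{eq:criterion} is equivalent to
\begin{equation}\label{eq:phase}
\Re e^{\ii\theta}q_S(v)\geq c|v|^2\qquad(v\in X).
\end{equation}
In particular it implies $d(S)\geq c$.
\item Let $d(S)>0$, and let $d(S)e^{-\ii\theta}$ be the point of $W(S)$ nearest
to $0$. Then \eqref{eq:phase} holds with $c=d(S)$. Moreover, $S+A_F$ is
invertible for every $F$, and $\sup_F\|(S+A_F)^{-1}\|=1/d(S)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) At the vector $(x,\phi\xi)$ the quadratic forms of the two sides of
\eqref{eq:criterion} take the values $\Re\phi\,q_S(x,\xi)$ and
$c|\phi|(|x|^2+|\xi|^2)$.

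(b) The first claim follows from the convexity of $W(S)$. For
$\phi=e^{\ii\theta}$ the operator $S^\phi+A_F$ and its adjoint are then
strictly accretive. Hence it is invertible, and so is $S+A_F$ by
\eqref{eq:rescale}. The formula for the supremum is Lemma \ref{lem:static}.
\end{proof}

An analytic function cannot have a prescribed argument throughout a half-plane.
Nevertheless the rotations just found can be replaced by one multiplier, at no
cost in the constant.

\begin{thm}\label{thm:multiplier}
Let $S\colon\CC_\mu\to L(X)$ be analytic with $d(S(s))>0$ for all $s$. Then $S$
has a multiplier on $\CC_\mu$ with constant
$c\coloneqq\inf_{\CC_\mu}d(S)\geq0$.
\end{thm}
\begin{proof}
The compact convex set $W(S(s))$ depends continuously on $s$ in the Hausdorff
metric, and hence so does its point nearest to $0$. As $\CC_\mu$ is simply
connected, this point is $d(S(s))e^{-\ii\theta(s)}$ with a continuous real
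function $\theta$.

Exhaust $\CC_\mu$ by an increasing sequence of relatively compact open discs
$B_n$, fix $s_0\in B_1$, and put $c_n\coloneqq(1-1/n)c$. Then
$c_n<\min_{\partial B_n}d(S)$, also if $c=0$. On $\partial B_n$ the function
$\theta$ is a uniform limit of imaginary parts of polynomials. By Lemma
\ref{lem:phase}(b) there is thus a polynomial $h_n$ with
\[
\Re e^{\ii\Im h_n(s)}q_{S(s)}(v)\geq c_n|v|^2\qquad(s\in\partial B_n,\ v\in X).
\]
We may assume $\Re h_n(s_0)=0$. Put $\phi_n\coloneqq e^{h_n}$. For fixed
$v=(x,\xi)$ the function
\[
c_n\left(|\phi_n|\,|x|^2+|\phi_n^{-1}|\,|\xi|^2\right)-\Re\langle v|S^{\phi_n}v\rangle
\]
is subharmonic on $\CC_\mu$. It is non-positive on $\partial B_n$ by Lemma
\ref{lem:phase}(a), hence on $B_n$. So $\phi_n$ satisfies \eqref{eq:criterion}
on $B_n$ with constant $c_n$.

Fix a unit vector $x\in H_0$. The analytic function
$\alpha\coloneqq\langle x|S_{00}x\rangle=q_S(x,0)$ has no zeros. We have
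$\Re\phi_n\alpha\geq0$ on $B_n$ and $|\phi_n(s_0)|=1$. By normality and a
diagonal argument, a subsequence of $(\phi_n)$ converges locally uniformly to
an analytic $\phi$ with $|\phi(s_0)|=1$. By Hurwitz's theorem $\phi$ has no
zeros, and \eqref{eq:criterion} passes to the limit.
\end{proof}

The next theorem starts from no estimate at all. Its hypothesis only excludes
non-zero solutions $e^{st}w$ of the homogeneous equation.

\begin{thm}\label{thm:five}
Let $T$ be as in \eqref{eq:symbol} with $M_{1,22}$ invertible, and let
$\mu\geq\mu_0$. Assume that $T(s)+A_F$ is injective for all $s\in\CC_\mu$ and
all bounded $F$ of rank at most two.
\begin{enumerate}[(a)]
\item The reduced symbol has a multiplier on $\CC_\mu$ with constant $0$.
\item Let $F$ be densely defined and closed, with $T(s)+A_F$ invertible for one
$s\in\CC_\mu$. Then it is invertible for all $s\in\CC_\mu$, and for every
$\nu>\mu$ there is $C$ with
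\[
\|(T(s)+A_F)^{-1}\|\leq C|s|^5\qquad(\Re s\geq\nu).
\]
In particular, this inverse defines a bounded causal operator from
$H_{\nu,5}(\R;H)$ to $H_{\nu,0}(\R;H)$.
\end{enumerate}
\end{thm}
\begin{proof}
We write $q\coloneqq q_{S(s)}$ and
$X^\times\coloneqq\{(x,\xi)\in X\,|\,x\neq0,\ \xi\neq0\}$.

\emph{Step 1.} By Lemma \ref{lem:static}(b), $q$ has no zero in $X^\times$.
Further, $S_{00}(s)$ is injective: if $S_{00}x=0$ with $x\neq0$, then $(x,0)$
lies in the kernel of $S+A_F$ for an $F$ of rank at most one with
$Fx=S_{10}x$. Likewise $S_{11}(s)$ is injective. Now write
\[
q(x,\xi)=q(x,0)+q(0,\xi)+j(x,\xi),\qquad
j(x,\xi)\coloneqq\langle x|(S_{01}+S_{10}^*)\xi\rangle .
\]
Multiplying $\xi$ by unimodular numbers we see that
$|q(x,0)+q(0,\xi)|-|j(x,\xi)|$ has no zero in the connected set $X^\times$.
Since $S_{00}\neq0$, there is $x$ with $q(x,0)\neq0$, and for this $x$ and
small $\xi$ the difference is positive. So it is positive on $X^\times$, and
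\begin{equation}\label{eq:nonzero}
q(x,0)+q(0,\xi)\neq0\qquad((x,\xi)\in X^\times,\ s\in\CC_\mu).
\end{equation}

\emph{Step 2.} Choose unit vectors $x_*,\xi_*$ such that neither
$\alpha\coloneqq\langle x_*|S_{00}x_*\rangle$ nor
$\beta\coloneqq\langle\xi_*|S_{11}\xi_*\rangle$ vanishes identically. Where
$\beta\neq0$, \eqref{eq:nonzero} gives
\[
\alpha+t/\beta=q(x_*,0)+q(0,\sqrt t\,\xi_*/|\beta|)\neq0\qquad(t>0).
\]
Thus $\alpha\beta$ takes no negative real value, and by the open mapping
theorem it has no zeros. Hence $\psi\coloneqq\alpha+1/\beta$ is analytic and
has no zeros. We claim that
\begin{equation}\label{eq:ray}
q(v)/\psi\notin(-\infty,0)\qquad(v\in X,\ s\in\CC_\mu).
\end{equation}
Fix $s$. For a suitable $\vartheta\in\R$ the vector
$v_*\coloneqq(x_*,e^{\ii\vartheta}\xi_*/|\beta|)$ satisfies $j(v_*)/\psi\geq0$,
so that $q(v_*)/\psi\geq1$. Suppose $q(v)/\psi<0$. In the polynomial
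$\R\ni t\mapsto q(v_*+te^{\ii\tau}v)/\psi$ the linear coefficient changes sign
under $\tau\mapsto\tau+\pi$, so it is real for some $\tau$. For this $\tau$ the
polynomial has two distinct real roots. Neither of the corresponding vectors
lies in $X^\times$, and each component of $v_*+te^{\ii\tau}v$ vanishes for at
most one $t$. So the two vectors are $(x,0)$ and $(0,\xi)$ with $x\neq0$ and
$\xi\neq0$. This contradicts \eqref{eq:nonzero}.

\emph{Step 3.} Let $\eps>0$, and let $X'=H_0'\oplus H_1'$ with
finite-dimensional subspaces $H_0'\ni x_*$ and $H_1'\ni\xi_*$. Let $S'$ be the
compression of $S+\eps\diag(\psi,\psi^{-1})$ to $X'$. For $0\neq v\in X'$ we
have, by \eqref{eq:ray},
\[
q_{S'}(v)=q(v)+\eps\psi\left(|x|^2+|\psi|^{-2}|\xi|^2\right)\neq0 .
\]
By compactness $d(S'(s))>0$. Theorem \ref{thm:multiplier} and Lemma
\ref{lem:phase}(a) give an analytic $\phi'$ without zeros such that
$\Re\phi'q_{S'}\geq0$ on $X'$. We normalize it by $|\phi'(s_0)|=1$ at a fixed
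point $s_0$. As $q_{S'}(x_*,0)+q_{S'}(0,\xi_*/|\beta|)$ is a positive multiple
of $\psi$, we have $\Re\phi'\psi\geq0$. So the functions $\phi'$ form a normal
family. Let $\phi$ be a cluster point of this net as $X'$ increases and
$\eps\to0$. Then $\phi$ has no zeros by Hurwitz's theorem, and
$\Re\phi\,q\geq0$ on $X$. This proves (a).

\emph{Step 4.} By \eqref{eq:rescale} and Lemma \ref{lem:positive}(b),
$S^\phi+A_F$ is invertible on all of $\CC_\mu$. Its inverse $R=(R_{ij})$ is
analytic with $\Re R\geq0$, so $R=O(|s|^2)$ for $\Re s\geq\nu$ by Lemma
\ref{lem:positive}(a). The functions $\phi\alpha$ and $\beta/\phi$ have
non-negative real part and no zeros. The same lemma shows that their
reciprocals are $O(|s|^2)$. Since $\alpha,\beta=O(|s|)$, we get
$\phi^{\pm1}=O(|s|^3)$. Therefore
\[
(S+A_F)^{-1}=\begin{pmatrix}\phi R_{00}&R_{01}\\R_{10}&\phi^{-1}R_{11}\end{pmatrix}=O(|s|^5).
\]
Now (b) follows from \eqref{eq:schur} and the Paley--Wiener theorem.
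\end{proof}

\begin{example}
The exponent five cannot be lowered. Define $p$ on $\CC_0$ by
\[
\frac1{p(s)}\coloneqq1+\sum_{n\geq1}\frac{4^n}{n^2}
\left(\frac1{s-\ii2^n}+\frac1{s+\ii2^n}\right).
\]
The series converges locally uniformly and $\Re(1/p)\geq1$, so $|p|\leq1$ and
$\Re p>0$. Let $H_0=H_1=\CC$, $Y=\{0\}$ and
$T(s)\coloneqq\diag(p(s)^2/s,\,s)$, which is a symbol on $\CC_1$. With
$\phi=s/p$ we get $T^\phi=\diag(p,p)$, so $T(s)+A_F$ is always invertible. At
$s_n=\nu+\ii2^n$, however,
$\|T(s_n)^{-1}\|\geq|s_n|\,|p(s_n)|^{-2}\geq2^{5n}/(\nu^2n^4)$.
\end{example}

In Definition \ref{def:system} the admissible $\nu$ and the bounds may depend
on $F$. For the following laws this makes no difference.

\begin{defn}
We call $M$ \emph{local} if there is a projection-valued measure $\Pi$ on $H$,
commuting with all $M(z)$ and leaving $H_0$, $H_1$ and $Y$ invariant, such that
none of the measures $|\Pi(\cdot)w|^2$, $w\in H$, has an atom.
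\end{defn}

For instance, let $H_0$, $H_1$ and $Y$ be sums of $L_2$-spaces over a Lipschitz
domain in $\R^n$, $n\geq2$, and over its boundary. If $M(z)$ acts pointwise in
space, then $M$ is local, with $\Pi(\omega)$ the multiplication by the
indicator function of $\omega$. No restriction on the memory is involved.

\begin{lem}\label{lem:gluing}
Let $M$ be local, and let $(s_n)$ be a sequence in $\CC_{\mu_0}$ with
$d(T(s_n))<1/n$. Then there are one operator $F$ and vectors
$w_n'\in\dom A_F$ with $|(T(s_n)+A_F)w_n'|<|w_n'|/n$ for all $n$.
\end{lem}
\begin{proof}
The set $O_n$ of all $w=(x,\xi,y)$ with $x\neq0$, $\xi\neq0$ and
$d_{T(s_n)}(w)<|w|/n$ is open and non-empty. Pick
$w_n=(x_n,\xi_n,y_n)\in O_n$. For fixed $n$ the set functions
\[
|\Pi(\cdot)x_n|^2,\quad|\Pi(\cdot)\xi_n|^2,\quad q_{T(s_n)}(\Pi(\cdot)w_n),\quad
|\pi_YT(s_n)\Pi(\cdot)w_n|^2,\quad|\Pi(\cdot)w_m|^2\ \ (m\leq n)
\]
are finitely many finite non-atomic measures. By Lyapunov's theorem
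\cite[Theorem 5.5]{Rudin} their joint range is convex. So for each $t\in(0,1)$
there is a set $\omega$ on which each of them takes $t$ times its total value.
Then $\Pi(\omega)w_n\in O_n$, and $|\Pi(\omega)w_m|=\sqrt t\,|w_m|$ for
$m\leq n$.

We can thus choose sets $\omega_n$ and numbers $\delta_n>0$ inductively such
that $|\Pi(\omega_n)w_m|\leq2^{-n}\delta_m$ for $m<n$, and $O_n$ contains the
closed ball of radius $\delta_n$ about $\Pi(\omega_n)w_n$. The sets
$\omega_n'\coloneqq\omega_n\setminus\bigcup_{k>n}\omega_k$ are pairwise
disjoint. Moreover, $w_n'\coloneqq\Pi(\omega_n')w_n$ lies in $O_n$, because
\[
|w_n'-\Pi(\omega_n)w_n|\leq\sum_{k>n}|\Pi(\omega_k)w_n|\leq\delta_n .
\]
Let $F_n$ be the operator \eqref{eq:ranktwo} for $T(s_n)$ and $w_n'$. All
vectors defining it lie in the range of $\Pi(\omega_n')$, so it may be regarded
as an operator from $\Pi(\omega_n')H_0$ to $\Pi(\omega_n')H_1$. Let $F$ be the
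orthogonal sum of the $F_n$, extended by zero. It is densely defined and
closed, and $A_Fw_n'=A_{F_n}w_n'$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $M$ be as in Definition \ref{def:system}. The following statements are
equivalent.
\begin{enumerate}[(i)]
\item $M_{1,22}$ is invertible, and on some right half-plane the reduced symbol
$S$ has a multiplier with a constant $c>0$.
\item $M_{1,22}$ is invertible, and
$c_\nu\coloneqq\inf_{\Re s=\nu}d(S(s))>0$ for all sufficiently large $\nu$.
\item For all sufficiently large $\nu$ the solution operator
$\mathcal S_{F,\nu}$ exists for every $F$, and
$\sup_F\|\mathcal S_{F,\nu}\|<\infty$.
\end{enumerate}
If $M$ is local, they are also equivalent to
\begin{enumerate}[(i)]\setcounter{enumi}{3}
\item $\mathcal C_{M,F,B}$ is well-posed for every $F$.
\end{enumerate}
If (i)--(iii) hold, then for all sufficiently large $\nu$ every
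$\mathcal S_{F,\nu}$ is causal,
\begin{equation}\label{eq:norm}
\sup_F\|\pi_X\mathcal S_{F,\nu}\pi_X^*\|=\frac1{c_\nu},
\end{equation}
and $c_\nu$ is the largest constant with which $S$ has a multiplier on
$\CC_\nu$.
\end{thm}
\begin{proof}
(i)$\Rightarrow$(iii). By Lemma \ref{lem:phase}, $(S(s)+A_F)^{-1}$ exists on
the half-plane and has norm at most $1/c$. By \eqref{eq:schur},
$(T(s)+A_F)^{-1}$ is bounded uniformly in $s$ and $F$. Lemma
\ref{lem:laplace}(a) gives (iii) and causality. Since
$\pi_X(T+A_F)^{-1}\pi_X^*=(S+A_F)^{-1}$, Lemma \ref{lem:phase}(b) gives
\eqref{eq:norm}.

(iii)$\Rightarrow$(ii). Lemma \ref{lem:laplace}(b), together with Lemma
\ref{lem:static}(b), shows that for all large $\nu$
\begin{equation}\label{eq:line}
T(s)\text{ is invertible for }\Re s=\nu,\quad\text{and}\quad
\inf_{\Re s=\nu}d(T(s))>0 .
\end{equation}
By Lemma \ref{lem:schur} this implies (ii).

(ii)$\Rightarrow$(i). Let $c_\nu>0$ for all $\nu>\mu\geq\mu_0$. By Lemma
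\ref{lem:phase}(b), $S(s)+A_F$ is invertible for all $s\in\CC_\mu$ and all $F$.
Fix $F$ and $\nu>\mu$. The inverse is analytic, and is bounded by $1/c_\nu$ on
the line $\Re s=\nu$. By Theorem \ref{thm:five} it grows at most polynomially
for $\Re s\geq\nu$. By the Phragm\'en--Lindel\"of principle it is bounded by
$1/c_\nu$ on $\CC_\nu$. Taking the supremum over $F$ we get $d(S)\geq c_\nu$ on
$\CC_\nu$, and Theorem \ref{thm:multiplier} provides a multiplier with constant
$c_\nu$. No larger constant is possible, by Lemma \ref{lem:phase}(a) and the
continuity of $d(S(\cdot))$.

Clearly (iii) implies (iv). Conversely, let $M$ be local and assume (iv). It
suffices to prove \eqref{eq:line} for large $\nu$. Its first part follows from
Lemma \ref{lem:laplace}(b) with $F=0$. Suppose the second part fails for
numbers $\nu_k\to\infty$. Choose $s_n$ with $d(T(s_n))<1/n$ such that each
$\nu_k$ equals $\Re s_n$ for infinitely many $n$. For the operator $F$ of Lemma
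\ref{lem:gluing}, the family $T(s)+A_F$ has no uniform lower bound on any of
the lines $\Re s=\nu_k$. By Lemma \ref{lem:laplace}(b) this contradicts (iv).
\end{proof}

\begin{rem}
\begin{enumerate}[(a)]
\item The hypotheses of \cite[Theorem 3.2]{PTW} imply $\Re T\geq c>0$, as is
shown there. Then $M_{1,22}$ is invertible, and testing with
$(v,-M_{1,22}^{-1}Qv)$ gives $\Re S\geq c$. This is (i) with $\phi=1$.
Condition (i) does not require positivity of $\Re sK(1/s)$ or of
$\Re M_{1,22}$, nor smallness of $P+Q^*$.
\item Without an assumption such as locality, (iv) does not imply (i). For
$H_0=H_1=\CC$, $Y=\{0\}$ and $K=\diag(1,-1)$ every $F$ is bounded, so (iv)
holds. But $d(S(s))=0$ for real $s$.
\end{enumerate}
\end{rem}

\section{Boundary Control Systems}\label{sec:boundary}

The operators $F$ used so far to prove necessity are not differential
operators. We now show that for a class of homogeneous media a gradient
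together with its boundary trace, on a single domain, is enough.

Let $n\geq2$. We treat two cases at once:
\[
G=\grad,\ \ D=\dive,\ \ E_0=\CC,\ \ E_1=\CC^n;\qquad
G=\Grad,\ \ D=\Dive,\ \ E_0=\CC^n,\ \ E_1=\CC^{n\times n}_{\mathrm{sym}} .
\]
Here $\Grad$ is the symmetrized gradient and $\Dive$ the row-wise divergence.
For $k\in\R^n$ let $G(k)\in L(E_0;E_1)$ be obtained from $G$ by replacing each
$\partial_i$ by $k_i$. Then $G(k)^*\zeta=\zeta k$, where $\zeta k$ means
$\sum_i\zeta_ik_i$ in the first case. Points of $\R^n$ are denoted by $p$.

\begin{defn}
A \emph{domain} is a non-empty open set $\Omega\subseteq\R^n$, possibly
unbounded, with locally Lipschitz boundary. Its outer unit normal is $N$. Let
\[
H_0\coloneqq L_2(\Omega;E_0),\qquad
H_1\coloneqq L_2(\Omega;E_1)\oplus L_2(\partial\Omega;E_0),
\]
and let $F_\Omega$ be the closure of $x\mapsto(Gx,-x|_{\partial\Omega})$,
defined on the restrictions of $C_c^\infty(\R^n;E_0)$.
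\end{defn}

Closability follows from the local trace inequality and, for $\Grad$, the local
Korn inequality. If $\zeta$ is smooth up to the boundary with compact support
and $\eta=\zeta N$, then the divergence theorem gives
$(\zeta,\eta)\in\dom F_\Omega^*$ and, for smooth $x$ with compact support,
\begin{equation}\label{eq:green}
A_{F_\Omega}(x,\zeta,\eta)=(-D\zeta,\,-Gx,\,x|_{\partial\Omega}).
\end{equation}
For a symbol $S=\diag(a,b,\ell)$ the system with $F=F_\Omega$ is therefore the
weak form of the boundary control problem
\begin{equation}\label{eq:bcp}
\begin{aligned}
a(\partial_0)x-D\zeta&=f_0,\qquad b(\partial_0)\zeta-Gx=f_1&&\text{in }\Omega,\\
\ell(\partial_0)\,\zeta N+x&=u&&\text{on }\partial\Omega .
\end{aligned}
\end{equation}
A boundary observation such as $y=\zeta N$ corresponds to $P=0$ and
$M_{1,22}=1$. It changes neither the reduced symbol nor well-posedness, so we
take $Y=\{0\}$.

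Our test domain is perforated by small balls with a prescribed surface area per
unit volume. In this regime a Robin condition is known to produce a term of
order zero in the bulk, see \cite{Kaizu,GHL}.

\begin{defn}
Let $(\sigma_j)$ be a sequence of positive rationals in which each positive
rational occurs infinitely often, and let $I_j\coloneqq j^2e_1+(0,j)^n$. Denote
the area of the unit sphere by $\varkappa$. Choose $\eps_j\leq1/j$, the
reciprocal of an integer, so small that the number $r_j$ defined by
\[
\varkappa r_j^{n-1}=\sigma_j^2\eps_j^n
\]
satisfies $r_j\leq\eps_j/(4j)$. Divide each $I_j$ into cubes of side $\eps_j$,
and remove from $\R^n$ the closed balls of radius $r_j$ about their centres.
The remaining set $\Omega_*$ is a connected domain with smooth boundary.
\end{defn}

\begin{lem}\label{lem:holes}
Let $S=\diag(a,b,\ell)$ with constant $a,\ell\in L(E_0)$ and $b\in L(E_1)$.
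Suppose that $S+A_{F_{\Omega_*}}$ is bounded below by $c$. Then so is the
matrix $S+A_{F_{k,\sigma}}$ on $E_0\oplus E_1\oplus E_0$ for all $k\in\R^n$ and
$\sigma\in\R$, where $F_{k,\sigma}x\coloneqq(G(k)x,\sigma x)$.
\end{lem}
\begin{proof}
Fix $k$, a rational $\sigma>0$ and
$v_0=(x_0,\zeta_0,\eta_0)\in E_0\oplus E_1\oplus E_0$. Let $j\to\infty$ along
the indices with $\sigma_j=\sigma$. Take a real $\chi\in C_c^\infty((0,1)^n)$
with $\int\chi^2=1$, and put
\[
\chi_j(p)\coloneqq j^{-n/2}\chi(p/j-je_1)\,e^{\ii k\cdot p}.
\]
The volume fraction of the holes in $I_j$ tends to zero, so
$|\chi_j|_{L_2(\Omega_*)}\to1$. By the choice of $r_j$ and convergence of
Riemann sums, $|\chi_j|_{L_2(\partial\Omega_*)}\to\sigma$. Hence the maps
\[
J_j\colon E_0\oplus E_1\oplus E_0\to X,\qquad
J_j(x,\zeta,\eta)\coloneqq(\chi_jx,\ \chi_j\zeta,\ \sigma^{-1}\chi_j\eta)
\]
are asymptotically isometric, and $SJ_j=J_jS$. To move $J_jv_0$ into the domain
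of the operator we need two correctors.

\emph{The first corrector} removes the normal trace of $\zeta_0$. There is
$\Phi\in C_c^\infty(B(0,2);E_1)$ with $D\Phi=0$ and $\Phi=\zeta_0$ on the
closed unit ball. Indeed, by linearity we may assume $\zeta_0=e$, respectively
$\zeta_0=ee^\top$, for a real unit vector $e$. Take a real unit vector
$e'\perp e$, and put $\partial^\perp\coloneqq e\,\partial_{e'}-e'\partial_e$.
Then $\Phi=\partial^\perp h$, respectively
$\Phi=\partial^\perp(\partial^\perp)^\top h$, will do, where
$h\in C_c^\infty(B(0,2))$ equals $e'\cdot p$, respectively $(e'\cdot p)^2/2$,
near the closed unit ball. Let $\Phi_j(p)\coloneqq\sum_z\Phi((p-z)/r_j)$, the
sum running over the centres $z$ of the holes in $I_j$.

\emph{The second corrector} produces the normal trace $\eta_0$. Let $g$ be a
real $\mathbb Z^n$-periodic solution of
$\Delta g=1-\sum_{m\in\mathbb Z^n}\delta_m$. Comparison with the fundamental
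solution shows that $\grad g(p)+p/(\varkappa|p|^n)$ is bounded on
$[-\frac12,\frac12]^n$. For any centre $z$ in $I_j$ put
\[
\psi_j(p)\coloneqq\sigma^2\eps_j\,(\grad g)\left((p-z)/\eps_j\right).
\]
Away from the centres, $\psi_j$ is a smooth gradient field on $I_j$ with
$\dive\psi_j=\sigma^2$. On the small cube about $z$,
\[
\psi_j(p)=-\frac{r_j^{n-1}(p-z)}{|p-z|^n}+O(\eps_j).
\]
In particular $\psi_j=N+O(\eps_j)$ on the spheres. Define
\[
\Psi_j\coloneqq\eta_0\psi_j,\qquad\text{respectively}\qquad
\Psi_j\coloneqq\eta_0\psi_j^\top+\psi_j\eta_0^\top-(\psi_j^\top\eta_0)\,1 .
\]
In both cases $D\Psi_j=\sigma^2\eta_0$, where in the second we use that
$\psi_j$ is a gradient. On the spheres, $\Psi_jN=\eta_0+O(\eps_j)$.

Both correctors are uniformly bounded on $I_j\cap\Omega_*$. They tend to zero
uniformly outside the balls of radius $\sqrt{r_j\eps_j}$ about the centres, and
the volume fraction of these balls tends to zero. So their mean squares over
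$I_j\cap\Omega_*$ tend to zero. Now set
\[
\zeta_j\coloneqq\chi_j(\zeta_0-\Phi_j+\sigma^{-1}\Psi_j),\qquad
v_j\coloneqq(\chi_jx_0,\ \zeta_j,\ \zeta_jN)\in\dom A_{F_{\Omega_*}} .
\]
We have $|\chi_j|+|\grad\chi_j|\leq Cj^{-n/2}$ pointwise, and
$\grad\chi_j-\ii k\chi_j\to0$ in $L_2$. Hence $v_j=J_jv_0+o(1)$ and, by
\eqref{eq:green},
\[
A_{F_{\Omega_*}}v_j
=J_j\left(-\ii G(k)^*\zeta_0-\sigma\eta_0,\ -\ii G(k)x_0,\ \sigma x_0\right)+o(1)
=J_jA_{F_0}v_0+o(1)
\]
in $X$, where $F_0x\coloneqq(\ii G(k)x,-\sigma x)$. In the limit we obtain
$|(S+A_{F_0})v_0|\geq c|v_0|$. The unitary matrices $\diag(1,-\ii,\mp1)$
commute with $S$ and conjugate $A_{F_0}$ into $A_{F_{k,\pm\sigma}}$. The claim
follows by continuity in $\sigma$.
\end{proof}

The lemma only yields real wave vectors. For symmetric laws these suffice.

\begin{lem}\label{lem:real}
Let $H_0=\CC$, $H_1=\CC^m$ and $S=\diag(a,b)$ with $b=b^\top$. If $S+A_F$ is
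bounded below by $c>0$ for all $F\in\R^m\subseteq L(\CC;\CC^m)$, then
$d(S)\geq c$.
\end{lem}
\begin{proof}
The case $F=0$ shows that $b$ is invertible. Taking Schur complements we get
$a+F^\top b^{-1}F\neq0$ for all $F\in\R^m$. By a theorem of Dines \cite{Dines},
the joint range of two real quadratic forms on $\R^m$ is a convex cone. So the
numbers $a+F^\top b^{-1}F$ form a convex set, which lies in a closed half-plane
through $0$. Thus $\Re e^{\ii\theta}a\geq0$ and $\Re e^{\ii\theta}b^{-1}\geq0$
for some $\theta$. Here we use that the selfadjoint part of a symmetric matrix
is its entrywise real part. It follows that $\Re e^{-\ii\theta}b\geq0$, and so
$0$ is not an interior point of $W(S)$.

Put $d\coloneqq d(S)$. Even if $d=0$, there are now a unimodular $\phi$ and a
unit vector $v$ with $\Re\phi\,q_S\geq d|\cdot|^2$ and $\phi\,q_S(v)=d$. Write
$\phi a=a_1+\ii a_2$ and $\phi^{-1}b=b_1+\ii b_2$ with real numbers $a_i$ and
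real symmetric matrices $b_i$. Then
\[
\phi\,q_S(x,\xi)=a_1|x|^2+\langle\xi|b_1\xi\rangle
+\ii\left(a_2|x|^2-\langle\xi|b_2\xi\rangle\right).
\]
Hence $v$, and with it $\Re v$ and $\Im v$, lie in the eigenspace of
$\diag(a_1,b_1)$ for its least eigenvalue $d$. The values of $\Im\phi\,q_S$ at
$\Re v$ and $\Im v$ add up to zero. So their real span contains a unit vector
$(x,\xi)$ with
\[
a_1x=dx,\qquad b_1\xi=d\xi,\qquad a_2x^2=\xi^\top b_2\xi .
\]
For real $t\neq0$ and $F\coloneqq b_2\xi/t$ we compute
\[
(S^\phi+A_F)(t,-\ii\xi)=\left(a_1t+\ii a_2(t-x^2/t),\ -\ii d\xi\right).
\]
As $t\to x$ this tends to $d\cdot(x,-\ii\xi)$, also if $x=0$. By
\eqref{eq:rescale}, $S^\phi+A_F$ is bounded below by $c$. Therefore $d\geq c$.
\end{proof}

\begin{thm}\label{thm:domain}
Let $G=\grad$. Let $a,\ell$ be scalar symbols and $b=b^\top$ a
$\CC^{n\times n}$-valued symbol, all independent of the space variable. The
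following statements are equivalent.
\begin{enumerate}[(i)]
\item Problem \eqref{eq:bcp} is well-posed on $\Omega_*$.
\item Problem \eqref{eq:bcp} is well-posed, with causal solution operator, on
every domain.
\item The matrix function $S=\diag(a,b,\ell)$ on $\CC\oplus\CC^{n+1}$ has a
multiplier with a positive constant on some right half-plane.
\end{enumerate}
In this case, for large $\nu$, the norm of the solution operator on any domain
is at most $1/c_\nu$, where $c_\nu$ is computed from the matrix function.
Equality holds on $\Omega_*$.
\end{thm}
\begin{proof}
Assume (iii). Integrating \eqref{eq:phase} separately in each diagonal block
shows that $d(S(s))$ does not decrease when the matrix $S(s)$ is regarded as a
multiplication operator over $\Omega$ and $\partial\Omega$. So Theorem
\ref{thm:main} gives (ii) and the bound $1/c_\nu$. Trivially (ii) implies (i).

Assume (i), let $\nu$ be large, and let $1/c$ be the norm of the solution
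operator on $\Omega_*$. For $G=\grad$ the operators $F_{k,\sigma}$ exhaust
$\R^{n+1}$. Lemmas \ref{lem:laplace}(b), \ref{lem:holes} and \ref{lem:real}
therefore give $c_\nu\geq c$. Theorem \ref{thm:main}, applied to the matrix
function, yields (iii). The inequality $c_\nu\geq c$ also proves the last
claim.
\end{proof}

\section{A Boundary Control Problem in Visco-elasticity}\label{sec:visco}

We finally take $G=\Grad$, so that $x$ is the velocity and $\zeta$ the stress
of a body $\Omega$. The density $\varrho\in L_\infty(\Omega)$ is real and
uniformly positive. The elasticity tensor $C\in L(L_2(\Omega;E_1))$ is
selfadjoint and strictly positive definite. With scalar symbols
$\alpha,\beta,\ell$, which describe the memory of the inertia, of the
compliance and of the boundary feedback, we consider
\begin{equation}\label{eq:visco}
\begin{aligned}
\alpha(\partial_0)\varrho x-\Dive\zeta&=f_0,&
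\beta(\partial_0)C^{-1}\zeta-\Grad x&=f_1&&\text{in }\Omega,\\
\ell(\partial_0)\,\zeta N+x&=u,&y&=\zeta N&&\text{on }\partial\Omega .
\end{aligned}
\end{equation}
Pure elasticity with boundary damping is the case $\alpha=\beta=s$, $\ell=1$.

\begin{thm}\label{thm:visco}
For scalar symbols $\alpha,\beta,\ell$ the following statements are equivalent.
\begin{enumerate}[(i)]
\item Problem \eqref{eq:visco} is well-posed on $\Omega_*$ for one constant
density $\varrho$ and one constant tensor $C\in L(E_1)$.
\item Problem \eqref{eq:visco} is well-posed, with causal solution operator, on
every domain and for all $\varrho$ and $C$ as above.
\item On some right half-plane,
$\inf_s\dist\bigl(0,\conv\{\alpha(s),\overline{\beta(s)},\overline{\ell(s)}\}\bigr)>0$.
\end{enumerate}
\end{thm}
\begin{proof}
The triangle in (iii) is $W(S_0(s))$ for the matrix
$S_0\coloneqq\diag(\alpha,\beta,\ell)$ on $\CC\oplus\CC^2$. The reduced symbol
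of \eqref{eq:visco} is $S=\diag(\alpha\varrho,\beta C^{-1},\ell)$, and
\[
q_S(x,\zeta,\eta)=\alpha\langle x|\varrho x\rangle
+\bar\beta\langle\zeta|C^{-1}\zeta\rangle+\bar\ell|\eta|^2 .
\]
Thus $d(S)\geq\min\{\operatorname{ess\,inf}\varrho,\|C\|^{-1},1\}\,d(S_0)$, and
(iii) implies (ii) by Theorem \ref{thm:main}. Clearly (ii) implies (i).

Assume (i) and let $\nu$ be large. By Lemmas \ref{lem:laplace}(b) and
\ref{lem:holes}, the matrices $S(s)+A_{F_{k,\sigma}}$ with $\Re s=\nu$ have a
common positive lower bound. Multiplying by $\diag(\varrho^{-1/2},C^{1/2},1)$
from both sides, we see that the same is true for
\[
\diag(\alpha,\beta,\ell)+A_{F'},\qquad
F'x\coloneqq\varrho^{-1/2}\bigl(C^{1/2}G(k)x,\ \sigma x\bigr).
\]
Let $L\coloneqq C^{1/2}G(e_1)\neq0$. Choose $\tau>0$ and unit vectors
$x_0,\zeta_0$ with $Lx_0=\tau\zeta_0$ and $L^*\zeta_0=\tau x_0$. For $k=te_1$
the span of $(x_0,0,0)$, $(0,\zeta_0,0)$ and $(0,0,x_0)$ is invariant. The
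restriction to it is $S_0+A_F$ with $F=\varrho^{-1/2}(t\tau,\sigma)$, which is
an arbitrary element of $\R^2$. Lemma \ref{lem:real} gives
$\inf_{\Re s=\nu}d(S_0(s))>0$. By Theorem \ref{thm:main}, $S_0$ has a
multiplier with a positive constant, and (iii) follows from Lemma
\ref{lem:phase}(a).
\end{proof}

\begin{example}
Let $0<\gamma<1$, $\kappa_0,\kappa_1\in\R$, and consider the fractional laws
\[
\alpha(s)=s+\kappa_0s^{1-\gamma},\qquad\beta(s)=s+\kappa_1s^{1-\gamma},\qquad\ell=1 .
\]
Since $\Re s^{1-\gamma}\geq\sin(\gamma\pi/2)|s|^{1-\gamma}$, the positivity
condition of \cite{Picard,PTW} fails on every half-plane as soon as one
$\kappa_i$ is negative. We claim that the statements of Theorem
\ref{thm:visco} hold if and only if
\[
\kappa_0+\kappa_1>0,\qquad\text{or}\qquad
\kappa_0+\kappa_1=0\ \text{ and }\ \gamma\geq\tfrac12,\qquad\text{or}\qquad
\kappa_0=\kappa_1=0 .
\]
Indeed, $\phi\coloneqq(1+\kappa_0s^{-\gamma})^{-1}$ tends to $1$ as
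$|s|\to\infty$, and $S_0^\phi=\diag(s,\tilde\beta,\phi^{-1})$ with
\[
\tilde\beta=s+(\kappa_0+\kappa_1)s^{1-\gamma}+\kappa_0\kappa_1s^{1-2\gamma}.
\]
In the listed cases $\Re\tilde\beta\geq1$ on some half-plane, so $\phi$ is a
multiplier with a positive constant on some half-plane. In all other cases
$\Re\tilde\beta(\nu+\ii t)\to-\infty$ as $t\to\infty$. Then
$\Im(s\tilde\beta)=\nu\Im\tilde\beta+t\Re\tilde\beta$ is negative for large
$t$. On the other hand $s\tilde\beta=s^2(1+o(1))$. So, for large $\nu$, it has
positive imaginary part at $t=2\nu$ and negative real part for all
$t\geq2\nu$. Hence $\alpha\beta=s\tilde\beta$ is a negative number at some
point of the line $\Re s=\nu$. There $0$ lies on the segment from $\alpha$ to
$\bar\beta$, and (iii) fails.
\end{example}

\begin{rem}
For memory laws which are tensor-valued or depend on the space variable,
condition (i) of Theorem \ref{thm:main} remains sufficient. This holds for
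$F_\Omega$, and equally for the operators built from the abstract boundary data
spaces of \cite[Section 4]{PTW}. For such laws we do not claim that it is
necessary when only the operators $F_\Omega$ are admitted.
\end{rem}

\end{document}
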